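# THREE CRITERIA SUFFICE FOR THE HENIG SOLUTION SETS OF CONTINUOUS SET OPTIMIZATION PROBLEMS ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han established density and connectedness of weak Henig proper solution sets for set optimization problems with values in a normed space (J. Nonlinear Var. Anal. 7 (2023), 925–943). We ask how large the image space must be in order to produce these sets. Suppose that the feasible set is compact, the ordering cone is solid and has a base, and the objective is cone-continuous with cone-compact values. We construct a problem with compact convex values in $\mathbb R^3$ that has the same minimal and weak minimal solutions at every level of the Henig dilation, and hence the same weak Henig proper solutions. It inherits convexity, strict convexity, natural quasi convexity and strict quasi convexlikeness. The number three is optimal. In contrast, reproducing the order relations of convex Lipschitz problems in $n\ge3$ variables takes between $n/2$ and $2n+2$ criteria in the worst case.

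**Keywords.** Convexity; Henig dilating cone; Henig proper solution; Number of criteria; Set optimization problem.

## 1. Introduction

Henig [1] singled out the efficient points of a vector optimization problem that remain efficient when the ordering cone is slightly enlarged. Huerga, Jiménez and Novo [2] carried this idea over to set optimization. Han [3] proved that the scalarizing function of Hernández and Rodríguez-Marín [4] depends continuously on the dilation parameter. Under compactness and generalized convexity assumptions, he also showed that the weak Henig proper solutions are dense among the minimal solutions and form a connected or arcwise connected set. Related contractibility results were obtained by Chen and Han [5].

The theorems of [3] allow the image space to be any normed space, whereas all the examples there take values in the plane. Does a large image space produce solution sets that a small one cannot? Say that a problem has *$m$ criteria* if its values lie in $\mathbb R^m$ with the componentwise order. We ask whether, for some fixed $m$, every problem can be replaced by one with $m$ criteria that has the same feasible set, the same convexity properties, and the same minimal, weak minimal and weak Henig proper solutions. Convexity is an essential part of the question, since any nonempty closed set is the solution set of the scalar problem of minimizing the distance to it.

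Reducing the number of criteria is an old theme in vector optimization. Lowe, Thisse, Ward and Wendell [6] describe the weakly efficient set of a convex problem through many subproblems. Ward [7] and Ehrgott and Nickel [8] bound the size of such subproblems in terms of the number of variables. Objective reduction seeks a single smaller problem, whose size depends on the instance (see [9], and also [10]). In set optimization, the usual reformulations increase the dimension: Jahn [11] uses infinitely many objectives, and Eichfelder, Quintana and Rocktäschel [12] use a sequence of multiobjective problems of growing size. We know of no earlier exact reduction to an image space of fixed dimension.

We work with a compact feasible set and a cone-continuous objective with cone-compact values. Our first aim is to show that **three criteria suffice**, simultaneously for all Henig dilating cones (Theorem 4.1). Two criteria suffice for the minimal and weak minimal solutions alone. They also suffice for the weak Henig proper solutions alone, if the strict convexity properties are given up (Theorem 4.2).

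Our second aim is to show that **three criteria are necessary**, even for a strictly convex vector problem. Moreover, no fixed number of criteria works if the new objective must be single-valued (Theorem 5.1).

Our third aim is to show that the reduction cannot come from an order embedding. For convex Lipschitz problems in $n$ variables, the number of criteria needed to reproduce the order relations grows linearly in $n$ in the worst case (Theorem 5.2).

Section 2 collects definitions and properties of the scalarizing function. Section 3 turns continuous families of scalar functions into mappings with convex values. Section 4 proves the reduction theorems, and Section 5 shows how far they are sharp.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces and let $K\subseteq X$ be nonempty and compact. We write $\mathcal C(K)$ for the continuous real functions on $K$ with the supremum norm. Let $C\subseteq Y$ be a closed, convex and pointed cone with nonempty interior. We assume that $C$ has a base $\bar B$, that is, a convex set with $C=\operatorname{cone}\bar B$ and $\delta:=\inf_{b\in\bar B}\|b\|>0$. With $B_Y$ the closed unit ball, the Henig dilating cones are
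$$C_\varepsilon=\operatorname{cl}\operatorname{cone}(\bar B+\varepsilon B_Y),\qquad 0\le\varepsilon<\delta .$$
They increase with $\varepsilon$, and $C_0=C$. For such a cone $P$, write $A\le^l_PB$ if $B\subseteq A+P$, and $A\ll^l_PB$ if $B\subseteq A+\operatorname{int}P$.

A set is *$C$-compact* if every cover of it by sets $U+C$, with $U$ open, has a finite subcover. A mapping $F:K\to2^Y$ is *$C$-continuous* if the following holds for each $x_0\in K$ and each open $V\subseteq Y$. If $F(x_0)\subseteq V$, then $F(x)\subseteq V+C$ for $x$ near $x_0$. If $F(x_0)$ meets $V$, then $F(x)$ meets $V-C$ for $x$ near $x_0$.

**Definition 2.1.** The mapping $F$ is *admissible* if it is $C$-continuous and its values are nonempty and $C$-compact.

Every Hausdorff continuous mapping with nonempty compact values is admissible. For admissible $F$, the solution sets of the problem of minimizing $F$ over $K$ are as follows:
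$$\begin{aligned}
Q_l(F,y,P)&=\{x\in K:F(x)\le^l_PF(y)\},\\
E_l(F,P)&=\{y\in K: y\in Q_l(F,x,P)\text{ for all }x\in Q_l(F,y,P)\},\\
W_l(F,P)&=\{y\in K:\text{no }x\in K\text{ satisfies }F(x)\ll^l_PF(y)\},\\
H_l(F,C)&=\textstyle\bigcup_{0<\varepsilon<\delta}W_l(F,C_\varepsilon).
\end{aligned}$$
These are the sublevel set and the sets of minimal, weak minimal and weak Henig proper solutions. By [3, Section 2], $E_l\subseteq W_l$, the sets $W_l(F,C_\varepsilon)$ decrease with $\varepsilon$, and each $F(x)+C_\varepsilon$ is closed.

**Definition 2.2.** A quadruple $r=(x_1,x_2,x_3,t)\in K^3\times[0,1]$ is an *$\varepsilon$-inclusion* of $F$ if
$$tF(x_1)+(1-t)F(x_2)\subseteq F(x_3)+C_\varepsilon .$$
It is *strict* if this holds with $\operatorname{int}C_\varepsilon$ in place of $C_\varepsilon$. For $h\in\mathcal C(K)$, put
$$\Delta_rh=th(x_1)+(1-t)h(x_2)-h(x_3).$$

**Remark 2.1.** The quadruples $(y,y,x,1)$ encode the relations $\le^l_{C_\varepsilon}$ and $\ll^l_{C_\varepsilon}$. The convexity notions used in [3] are also statements about inclusions. In (a) and (b), $K$ is convex and $x^\alpha=\alpha x_1+(1-\alpha)x_2$ for $\alpha\in[0,1]$.

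(a) $F$ is *$C$-convex* if every $(x_1,x_2,x^\alpha,\alpha)$ is a $0$-inclusion. It is *strictly $C$-convex* if, in addition, these inclusions are strict for $x_1\neq x_2$ and $0<\alpha<1$.

(b) $F$ is *naturally quasi $C$-convex* if, for all $x_1,x_2,\alpha$, some $(x_1,x_2,x^\alpha,t)$ is a $0$-inclusion. The strict version asks for a strict inclusion when $x_1\ne x_2$ and $0<\alpha<1$.

(c) $F$ is *strictly quasi $l$-$C$-convexlike* if, for all $x_1\ne x_2$, some $(x_1,x_2,x_3,t)$ is a strict $0$-inclusion.

Thus a mapping that inherits all $0$-inclusions and all strict $0$-inclusions of $F$ inherits each of these properties.

Fix $e\in\operatorname{int}C$ and define
$$\xi(x,y,\varepsilon)=\inf\{t\in\mathbb R:F(y)+te\subseteq F(x)+C_\varepsilon\}.$$
This is the function $\xi$ of [3, Section 5] for the direction $-e$. We use two results of that paper.

**Lemma 2.1.** [3, Remark 3.5, Theorems 3.2 and 4.1] *Let $F$ be admissible.*

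(i) *$\xi$ is real-valued and continuous on $K\times K\times[0,\delta)$.*

(ii) *If $\bar B$ is bounded and $F$ is strictly quasi $l$-$C$-convexlike, then $W_l(F,C)=E_l(F,C)=\operatorname{cl}H_l(F,C)$.*

Part (ii) of the next lemma goes back to [4], and part (iii) is a form of [5, Lemma 3.2].

**Lemma 2.2.** *Let $F$ be admissible and $0\le\varepsilon<\delta$.*

(i) *$\xi$ extends continuously to $K\times K\times[0,\delta]$.*

(ii) *$\xi(y,y,\varepsilon)=0$. Moreover, $F(x)\le^l_{C_\varepsilon}F(y)$ if and only if $\xi(x,y,\varepsilon)\le0$, and $F(x)\ll^l_{C_\varepsilon}F(y)$ if and only if $\xi(x,y,\varepsilon)<0$.*

(iii) *If $r$ is an $\varepsilon$-inclusion, then $\Delta_r\xi(\cdot,y,\varepsilon')\ge0$ for all $y\in K$ and $\varepsilon'\in[\varepsilon,\delta]$. If $r$ is strict, so is this inequality.*

*Proof.* By definition, $\xi$ is nonincreasing in $\varepsilon$, $\xi(y,y,\varepsilon)\le0$, and
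$$\xi(x,z,\varepsilon)\le\xi(x,y,\varepsilon)+\xi(y,z,\varepsilon).\tag{2.1}$$
Since $\xi$ is finite, it follows that $\xi(y,y,\varepsilon)=0$. Hence $\xi(x,y,\varepsilon)\ge-\xi(y,x,0)$. Also,
$$\xi(x,y,\varepsilon)-\xi(x',y',\varepsilon)\le\xi(x,x',0)+\xi(y',y,0).$$
So the functions $\xi(\cdot,\cdot,\varepsilon)$ are equicontinuous, and they converge monotonically, hence uniformly, as $\varepsilon\uparrow\delta$. This proves (i).

An $\varepsilon$-inclusion satisfies
$$tF(x_1)+(1-t)F(x_2)\subseteq F(x_3)+\gamma e+C_\varepsilon\tag{2.2}$$
with $\gamma=0$. We claim that a strict one satisfies (2.2) with some $\gamma>0$. The sets $U+C$ with $U$ open form a topology for which addition is continuous, and $C$-compactness is compactness in this topology. So the left side of (2.2) is $C$-compact. It is covered by the nested sets $F(x_3)+\gamma e+\operatorname{int}C_\varepsilon$, $\gamma>0$, and hence by one of them.

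Let $\varepsilon\le\varepsilon'<\delta$ and $a_i>\xi(x_i,y,\varepsilon')$ for $i=1,2$. By (2.2),
$$F(y)+(ta_1+(1-t)a_2)e\subseteq tF(x_1)+(1-t)F(x_2)+C_{\varepsilon'}\subseteq F(x_3)+\gamma e+C_{\varepsilon'} .$$
Thus $\Delta_r\xi(\cdot,y,\varepsilon')\ge\gamma$, and this persists at $\varepsilon'=\delta$. This proves (iii).

In (ii), the first equivalence holds because $F(x)+C_\varepsilon$ is closed. The second follows from (2.2) with $t=1$. □

For problems with $m$ criteria, let $D=\mathbb R^m_+$, let $\Lambda$ be the unit simplex of $\mathbb R^m$, and let $\mathbf 1=(1,\dots,1)$. We use the Euclidean norm and the base $\kappa\Lambda$. The choice of $\kappa>0$ only rescales $\varepsilon$. The dual cone of $D_\varepsilon$ is generated by
$$\Lambda_\varepsilon=\{\lambda\in\Lambda:s(\lambda)\ge\varepsilon\},\qquad s(\lambda)=\kappa\min_i\lambda_i/|\lambda| .$$
For $\Phi:K\to2^{\mathbb R^m}$ and $\lambda\in\Lambda$, we always write
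$$f_\lambda(x)=\inf_{w\in\Phi(x)}\langle\lambda,w\rangle .$$

**Lemma 2.3.** *Let $\Phi$ be admissible for $D$, with every $\Phi(x)+D$ convex. Then $f_\lambda(x)$ is continuous in $(\lambda,x)$. A quadruple $r$ is an $\varepsilon$-inclusion (a strict one) of $\Phi$ if and only if $\Delta_rf_\lambda\ge0$ (respectively $>0$) for all $\lambda\in\Lambda_\varepsilon$. In particular, the minimizers of $f_\lambda$ lie in $W_l(\Phi,D_\varepsilon)$ if $\lambda\in\Lambda_\varepsilon$, and in $H_l(\Phi,D)$ if all $\lambda_i>0$.*

*Proof.* Form $\xi$ for $\Phi$ with $e=\mathbf 1$. Then $f_\lambda(x)-f_\lambda(x')\le\xi(x,x',0)$. For each $\eta>0$ there is a finite set $A\subseteq\Phi(x)$ with $\Phi(x)\subseteq A-\eta\mathbf 1+D$, so $\lambda\mapsto f_\lambda(x)$ is a uniform limit of continuous functions. These two facts give joint continuity.

The set $\Phi(x_3)+D_\varepsilon$ is closed and convex. By separation, (2.2) holds for $\Phi$ exactly when $\Delta_rf_\lambda\ge\gamma$ on $\Lambda_\varepsilon$. Since $\Lambda_\varepsilon$ is compact, the remaining assertions follow. □

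## 3. Realization of Scalarizing Functions by Convex-Valued Mappings

We need to realize prescribed families of functions in the form $f_\lambda$. The obstacle is that $f_\lambda(x)$ must be concave in $\lambda$. For smooth families, this is overcome by a standard property of support functions (compare [13, Section 1.7]).

**Lemma 3.1.** *Let $\lambda\mapsto g_\lambda$ be a $C^2$ map from $\mathbb R^m$ to $\mathcal C(K)$. Then there are a constant $M$ and a Hausdorff continuous mapping $\Phi$, with nonempty compact convex values in $\mathbb R^m$, such that $f_\lambda=g_\lambda-M|\lambda|^2$ for all $\lambda\in\Lambda$.*

*Proof.* Choose $M$ so that $q(\lambda,x)=g_\lambda(x)-M|\lambda|^2$ is concave in $\lambda\in\Lambda$ for every $x$. With gradients taken in $\lambda$, put
$$w(\lambda,x)=\nabla q(\lambda,x)+\big(q(\lambda,x)-\langle\nabla q(\lambda,x),\lambda\rangle\big)\mathbf 1 .$$
For $\lambda,\mu\in\Lambda$,
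$$\langle\mu,w(\lambda,x)\rangle=q(\lambda,x)+\langle\nabla q(\lambda,x),\mu-\lambda\rangle\ge q(\mu,x),$$
with equality at $\lambda=\mu$. Since $w$ is continuous on $\Lambda\times K$, we may take $\Phi(x)=\operatorname{conv}\{w(\lambda,x):\lambda\in\Lambda\}$. □

The next lemma is the key step. It smooths a merely continuous family without moving any minimizer or losing any convexity inequality. We sum rapidly decreasing bump functions, as in the theorem, going back to Whitney [14], that closed sets are zero sets of smooth functions. A truncation of each summand keeps the minimizers in place.

**Lemma 3.2.** *Let $\lambda\mapsto h_\lambda$ be continuous from $\Lambda$ to $\mathcal C(K)$. Let $\sigma:\Lambda\to\mathbb R$ be a continuous function all of whose local maxima are global. Then there is a Hausdorff continuous mapping $\Phi$, with nonempty compact convex values in $\mathbb R^m$, such that the following hold for each $\lambda\in\Lambda$.*

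(i) *$f_\lambda$ and $h_\lambda$ have the same minimizers on $K$.*

(ii) *If $\Delta_rh_\mu\ge0$ for all $\mu$ with $\sigma(\mu)\ge\sigma(\lambda)$, then $\Delta_rf_\lambda\ge0$. If in addition $\Delta_rh_\lambda>0$, then $\Delta_rf_\lambda>0$.*

*Proof.* Subtracting $\min_Kh_\lambda$, which is continuous in $\lambda$, we may assume that $\min_Kh_\lambda=0$.

Fix $j\ge1$. Each $\lambda_0\in\Lambda$ has a relatively open neighborhood $U$ for which some $\mu\in\Lambda$ satisfies
$$\|h_\mu-h_\lambda\|\le1/j\quad\text{and}\quad\sigma(\mu)\ge\sigma(\lambda)\qquad\text{for all }\lambda\in U.\tag{3.1}$$
Indeed, take $\mu=\lambda_0$ if $\lambda_0$ maximizes $\sigma$. Otherwise take $\mu$ close to $\lambda_0$ with $\sigma(\mu)>\sigma(\lambda_0)$.

Choose a finite cover by such sets $U_{ji}$, with corresponding points $\mu_{ji}$. Choose nonnegative functions $\chi_{ji}\in C_c^\infty(\mathbb R^m)$ whose restrictions to $\Lambda$ form a partition of unity subordinate to this cover. Define
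$$G_j(\lambda)=\sum_i\chi_{ji}(\lambda)\,(h_{\mu_{ji}}-1/j)^+,\qquad g_\lambda=\sum_{j\ge1}c_jG_j(\lambda),$$
where the $c_j>0$ are so small that $c_j\|G_j\|_{C^2}\le2^{-j}$. Then $g$ is a $C^2$ map. Let $\Phi$ be given by Lemma 3.1. Since $f_\lambda-g_\lambda$ is constant on $K$, it suffices to prove (i) and (ii) for $g_\lambda$. By (3.1),
$$\|G_j(\lambda)-h_\lambda\|\le2/j\qquad(\lambda\in\Lambda).\tag{3.2}$$

(i) If $h_\lambda(x)=0$, then $h_{\mu_{ji}}(x)\le1/j$ whenever $\chi_{ji}(\lambda)>0$, so $g_\lambda(x)=0$. If $h_\lambda(x)>0$, then (3.2) gives $G_j(\lambda)(x)>0$ for large $j$. As all terms are nonnegative, $g_\lambda(x)>0$.

(ii) Composition with the convex nondecreasing function $a\mapsto(a-1/j)^+$ preserves the inequality $\Delta_rh\ge0$. By (3.1), therefore, $\Delta_rG_j(\lambda)\ge0$ for every $j$. If $\Delta_rh_\lambda>0$, then (3.2) gives $\Delta_rG_j(\lambda)>0$ for large $j$. Summing over $j$ yields both assertions. □

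Because only continuity is required, we can run through all reference points $y\in K$ with a single real parameter. Fix a Cantor set $Z\subseteq[1/4,1/3]$. By the Alexandroff–Hausdorff theorem, there is a continuous surjection $\pi:Z\to K$.

**Lemma 3.3.** *Let $F$ be admissible. There is a continuous map $\zeta:[0,1]\times[0,\delta]\to\mathcal C(K)$ with the following properties.*

(i) *$\zeta(a,\varepsilon)=\xi(\cdot,\pi(a),\varepsilon)$ for $a\in Z$.*

(ii) *If $r$ is an $\varepsilon$-inclusion (a strict one) of $F$, then $\Delta_r\zeta(a,\varepsilon')\ge0$ (respectively $>0$) for all $a\in[0,1]$ and $\varepsilon'\in[\varepsilon,\delta]$.*

*Proof.* By Lemma 2.2(i), the formula in (i) defines a uniformly continuous map on $Z\times[0,\delta]$. Extend it affinely in $a$ across each gap of $Z$, and constantly in $a$ on the two outer intervals. The extension is continuous. Each $\zeta(a,\varepsilon')$ is a convex combination of two functions $\xi(\cdot,y,\varepsilon')$, so (ii) follows from Lemma 2.2(iii). □

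## 4. Reduction of the Number of Criteria

With three criteria the simplex $\Lambda$ has two dimensions. We use one for the reference point and the other for the dilation parameter.

**Theorem 4.1.** *Let $K$ be compact and let $F:K\to2^Y$ be admissible. Give $D=\mathbb R^3_+$ the base $4\delta\Lambda$. There is a Hausdorff continuous mapping $\Phi$ on $K$, with nonempty compact convex values in $\mathbb R^3$, such that for every $\varepsilon\in[0,\delta)$:*

(i) *every $\varepsilon$-inclusion of $F$ is an $\varepsilon$-inclusion of $\Phi$, and strict ones remain strict;*

(ii) *$W_l(\Phi,D_\varepsilon)=W_l(F,C_\varepsilon)$ and $E_l(\Phi,D_\varepsilon)=E_l(F,C_\varepsilon)$;*

(iii) *$Q_l(\Phi,y,D_\varepsilon)=Q_l(F,y,C_\varepsilon)$ for all $y\in W_l(F,C_\varepsilon)$.*

*Consequently $H_l(\Phi,D)=H_l(F,C)$, and $\Phi$ has each property in Remark 2.1 that $F$ has.*

*Proof.* Put
$$\sigma(\lambda)=\min\{s(\lambda),\delta\},\qquad h_\lambda=\zeta(\lambda_1,\sigma(\lambda)).$$
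The function $s$ increases strictly along every segment towards the barycenter of $\Lambda$, where it equals $4\delta/\sqrt3>\delta$. Hence every local maximum of $\sigma$ is global. Let $\Phi$ be given by Lemma 3.2.

For $\varepsilon<\delta$ we have $\Lambda_\varepsilon=\{\sigma\ge\varepsilon\}$. So (i) follows from Lemmas 3.3(ii), 3.2(ii) and 2.3. In particular,
$$W_l(\Phi,D_\varepsilon)\subseteq W_l(F,C_\varepsilon),\qquad Q_l(F,y,C_\varepsilon)\subseteq Q_l(\Phi,y,D_\varepsilon).\tag{4.1}$$

Now let $y\in W_l(F,C_\varepsilon)$, and choose $a\in Z$ with $\pi(a)=y$. Consider the segment $\{\lambda\in\Lambda:\lambda_1=a\}$. The function $s$ vanishes at its ends and is at least $4\delta a\ge\delta$ at its midpoint. So the segment contains a point $\lambda$ with $s(\lambda)=\varepsilon$. For this $\lambda$ we have $h_\lambda=\xi(\cdot,y,\varepsilon)$.

By Lemma 2.2(ii), $h_\lambda$ is nonnegative and its zero set is $Q_l(F,y,C_\varepsilon)$. By Lemma 3.2(i), this set is exactly the set of minimizers of $f_\lambda$. It contains $y$, so $y\in W_l(\Phi,D_\varepsilon)$. If $\Phi(x)\le^l_{D_\varepsilon}\Phi(y)$, then $f_\lambda(x)\le f_\lambda(y)$, so $x$ also minimizes $f_\lambda$ and lies in $Q_l(F,y,C_\varepsilon)$. Together with (4.1), this proves (iii) and the first equality in (ii).

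For either problem, minimal solutions are weak minimal, and the sublevel set of a weak minimal solution consists of weak minimal solutions. Hence $E_l$ is determined by $W_l$ and the sublevel sets of the points of $W_l$. This gives the second equality in (ii).

Finally, the sets $W_l(\Phi,D_\varepsilon)$ decrease with $\varepsilon$, so their union over $0<\varepsilon<\delta$ is all of $H_l(\Phi,D)$. □

Two criteria are enough if less is to be preserved.

**Theorem 4.2.** *Let $K$ be compact, let $F$ be admissible, and let $D=\mathbb R^2_+$. There are Hausdorff continuous mappings $\Phi$ and $\Psi$ on $K$, with nonempty compact convex values in $\mathbb R^2$, with the following properties.*

(i) *$\Phi$ inherits all $0$-inclusions and all strict $0$-inclusions of $F$, and*
$$E_l(\Phi,D)=E_l(F,C),\qquad H_l(\Phi,D)=W_l(\Phi,D)=W_l(F,C).$$

(ii) *$H_l(\Psi,D)=H_l(F,C)$, and $\Psi$ inherits all $0$-inclusions of $F$, though not their strictness. In particular, $\Psi$ is convex or naturally quasi convex if $F$ is.*

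*Proof.* Identify $\lambda=(\theta,1-\theta)\in\Lambda$ with $\theta\in[0,1]$.

(i) Apply Lemma 3.2 with $h_\theta=\zeta(\theta,0)$ and $\sigma$ constant. The argument of Theorem 4.1 with $\varepsilon=0$ gives the assertions about inclusions, $W_l$ and $E_l$. It also shows that each $y\in W_l(F,C)$ minimizes some $f_\theta$ with $\theta\in Z\subseteq(0,1)$. Hence $y\in H_l(\Phi,D)$.

(ii) Apply Lemma 3.2 with $\sigma(\theta)=\theta$, $h_0=0$ and
$$h_\theta=\theta\,\zeta\big(\sin^2(1/\theta),\,\delta\theta\big)\qquad(0<\theta\le1).$$
This family is continuous because $\zeta$ is bounded. Call the resulting mapping $\Psi$, and let $f_\theta$ now refer to $\Psi$. The $0$-inclusions are inherited as before.

Let $y\in W_l(F,C_\varepsilon)$ with $\varepsilon>0$. There is $\theta\in(0,\varepsilon/\delta)$ such that $\sin^2(1/\theta)$ lies in $\pi^{-1}(y)$. Since $y\in W_l(F,C_{\delta\theta})$, the point $y$ minimizes $h_\theta=\theta\,\xi(\cdot,y,\delta\theta)$, and hence $f_\theta$. Thus $y\in H_l(\Psi,D)$.

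Conversely, let $y\notin H_l(F,C)$, and consider any $D_\varepsilon$ with $\varepsilon>0$. Choose $\theta_0\in(0,1)$ with $\Lambda_\varepsilon\subseteq[\theta_0,1]$. There is $x\in K$ with $F(x)\ll^l_{C_{\delta\theta_0}}F(y)$. By Lemmas 3.3(ii) and 3.2(ii), $f_\theta(x)<f_\theta(y)$ for all $\theta\ge\theta_0$. So $y\notin W_l(\Psi,D_\varepsilon)$. As $\varepsilon$ was arbitrary, $y\notin H_l(\Psi,D)$. □

**Remark 4.1.** By Theorem 4.1, a statement about the solution sets of admissible problems, under any of the hypotheses in Remark 2.1, needs to be proved only for compact convex values in $\mathbb R^3$. For instance, applying Lemma 2.1(ii) to $\Phi$ shows that the boundedness of $\bar B$ can be dropped from that statement. We do require $C$-continuity, whereas [3, Theorem 4.1] assumes only $C$-upper semicontinuity.

## 5. Sharpness of the Reduction

We begin with a vector problem whose solution set is a star with curved legs.

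**Example 5.1.** For $k\ge3$, let
$$K_k=\{(u,z)\in\mathbb R^k_+\times\mathbb R:|u|^2\le z\le1\},$$
$$\varphi_i(u,z)=\tfrac12|u|^2+\tfrac14z^2+3\sum_{j=1}^ku_j-5u_i\qquad(1\le i\le k).$$
The mapping $F=\{(\varphi_1,\dots,\varphi_k)\}$ is strictly $\mathbb R^k_+$-convex. For weights $\lambda$ in the unit simplex,
$$\sum_i\lambda_i\varphi_i=\tfrac12|u|^2+\tfrac14z^2+\sum_j(3-5\lambda_j)u_j .$$
If all $\lambda_j\le3/5$, the minimizer is the origin. Otherwise exactly one $\lambda_j$ exceeds $3/5$, and the minimizer is $(te_j,t^2)$, where $e_j$ is the $j$th unit vector and $t+t^3=5\lambda_j-3$. Here $t=1$ exactly when $\lambda_j=1$.

By linear scalarization of convex vector problems, the weak minimal solutions are the minimizers for arbitrary weights. The weak Henig proper solutions are the minimizers for positive weights. These two sets are therefore
$$S_k=\bigcup_{j=1}^k\{(te_j,t^2):0\le t\le1\},\qquad S_k^\circ=S_k\setminus\{(e_j,1):1\le j\le k\}.$$

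**Theorem 5.1.** *Let $k\ge3$ and $D=\mathbb R^m_+$. Let $\Phi:K_k\to2^{\mathbb R^m}$ be admissible and $D$-convex.*

(i) *If $W_l(\Phi,D)=S_k$ and $H_l(\Phi,D)=S_k^\circ$, then $m\ge3$.*

(ii) *If $\Phi$ is strictly $D$-convex and $H_l(\Phi,D)=S_k^\circ$, then $m\ge3$.*

(iii) *If $\Phi$ is single-valued and $W_l(\Phi,D)=S_k$, then $m\ge k$.*

*Proof.* In case (ii), Lemma 2.1(ii) gives $W_l(\Phi,D)=\operatorname{cl}S_k^\circ=S_k$. So (ii) follows from (i), and we may assume throughout that $W_l(\Phi,D)=S_k$.

Since $\Phi$ is $D$-convex, the sets $\Phi(x)+D$ are convex. Thus Lemma 2.3 applies, and each $f_\lambda$ is convex. The minimizers of $f_\lambda$ form a convex subset of $S_k$. As $S_k$ contains no segment, each $f_\lambda$ has exactly one minimizer.

Fix a tip $y=(e_j,1)$. For a nonempty closed set $A\subseteq\Lambda$, put
$$p_A=\max_{\lambda\in A}\big(f_\lambda-f_\lambda(y)\big).$$
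This is a continuous convex function that vanishes at $y$. Say that $A$ *supports* $y$ if $p_A\ge0$ on $K_k$. Since $y$ is weak minimal, $\Lambda$ supports $y$.

*Claim. If $A_1\cup A_2$ supports $y$, then $A_1$ or $A_2$ does.*

Suppose not, and write $p_i=p_{A_i}$. The sets $\{p_1<0\}$ and $\{p_2<0\}$ are then nonempty and disjoint. For $\tau\in\mathbb R$, let
$$q_\tau=\max\{p_1+\tau,\;p_2-\tau\}.$$
If $\Phi(x')\ll^l_D\Phi(x)$, then $q_\tau(x')<q_\tau(x)$. So the minimizers of $q_\tau$ form a convex subset of $S_k$, that is, a single point $x(\tau)$. By uniqueness and compactness, $x(\tau)$ is continuous in $\tau$. Also $x(0)=y$.

Let $\tau>0$. Then $q_\tau(y)=\tau$, and a small step from $y$ towards a point of $\{p_1<0\}$ makes $q_\tau$ smaller than $\tau$. Hence $p_1(x(\tau))<0$. In the same way, $p_2(x(-\tau))<0$.

We have obtained two nonconstant paths in $S_k$ that start at $y$ and have no other point in common. This is impossible, because every nonconstant path in $S_k$ starting at $y$ covers a terminal piece of the leg ending at $y$. The claim follows.

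(i) By the claim and repeated subdivision of $\Lambda$, there are nested closed sets that support $y$ and shrink to a point $\lambda$. By continuity, $y$ minimizes $f_\lambda$. Distinct tips give distinct points $\lambda$, so $m\ne1$. Since $y\notin H_l(\Phi,D)$, Lemma 2.3 shows that $\lambda$ has a zero coordinate. For $m=2$ there are only two such points, but there are at least three tips. Hence $m\ge3$.

(iii) Now $f_\lambda$ is linear in $\lambda$, so the set of vertices of $\Lambda$ supports $y$. By the claim, a single vertex does. Each of the $k$ tips is thus the unique minimizer of one of the $m$ components of $\Phi$. Hence $m\ge k$. □

So $\mathbb R^3$ cannot be replaced by $\mathbb R^2$ in Theorem 4.1, and the loss of strictness in Theorem 4.2(ii) is unavoidable.

Theorem 4.1 reproduces the order relations on the weak minimal solution set. The next theorem shows what it costs to reproduce them on all of $K$. The construction in part (i) follows the singular maps of Whitney [15] and Kaufman [16].

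**Theorem 5.2.**

(i) *Let $K\subseteq\mathbb R^n$ be compact, and let $F$ be admissible and Lipschitz for the Hausdorff distance. There is a Hausdorff continuous mapping $\Phi$, with nonempty compact convex values in $\mathbb R^{2n+2}$, that inherits all $0$-inclusions and all strict $0$-inclusions of $F$ and satisfies, for all $x,y\in K$,*
$$\Phi(x)\le^l_D\Phi(y)\iff F(x)\le^l_CF(y),\qquad \Phi(x)\ll^l_D\Phi(y)\iff F(x)\ll^l_CF(y).$$

(ii) *Let $n\ge3$, $C=\{(t,z)\in\mathbb R\times\mathbb R^{n-1}:t\ge|z|\}$, $K=\{(t,z):|t|\le1,\ |z|\le1\}$ and $F(x)=\{x\}$. Let $\Phi$ be $D$-convex and Hausdorff continuous, with nonempty compact values in $\mathbb R^m$. If $\Phi$ satisfies the second equivalence above, then $m\ge n/2$.*

*Proof.* (i) We may assume that $K\subseteq[0,1]^n$. Put $\Gamma(y)=\xi(\cdot,y,0)$. Since $F$ is Lipschitz and $e\in\operatorname{int}C$, we have $\xi(y,y',0)=O(|y-y'|)$. By (2.1), the map $\Gamma:K\to\mathcal C(K)$ is Lipschitz.

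Let $d=2n+1$, $N=5^n$ and $L=5N^2$, so that $N^d=L^n$. We build two trees of cubes.

- Starting from $T_0=[0,1]^d$, divide each cube into $N^d$ equal cells. Its children are the cubes concentric with these cells and of half their side.
- Starting from $[0,1]^n$, divide each cube into $L^n$ equal children.

Fix an isomorphism $T\mapsto T^*$ from the first tree to the second, and write $T'$ for the parent of $T$. Choose $y_T\in K\cap T^*$ if this set is nonempty, and put $y_T=y_{T'}$ otherwise. For $T\ne T_0$, let $\chi_T$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $T$ and supported inside the cell of $T$. Define
$$g(u)=\Gamma(y_{T_0})+\sum_{T\ne T_0}\chi_T(u)\big(\Gamma(y_T)-\Gamma(y_{T'})\big),\qquad u\in\mathbb R^d .$$
The terms of generation $j$ have disjoint supports, and their $C^2$ norms are $O((2N)^{2j}L^{-j})=O((4/5)^j)$. Hence $g$ is a $C^2$ map.

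For fixed $u$, the cubes with $\chi_T(u)>0$ form a chain, and $\chi_T(u)=1$ for each of them that has a successor in the chain. The sum therefore telescopes. So $g(u)$ is either a value of $\Gamma$ or a convex combination of two such values. Given $y\in K$, follow an infinite chain with $y\in T^*$. Its intersection is a point $u\in[0,1]^d$ with $g(u)=\Gamma(y)$.

Apply Lemma 3.1 with $m=d+1$ and $g_\lambda=g(d\lambda_1,\dots,d\lambda_d)$. Inclusions are inherited by Lemmas 2.2(iii) and 2.3, which also gives the two implications from right to left. Every $\Gamma(y)$ occurs as some $g_\lambda$ with $\lambda\in\Lambda$. Hence $\Phi(x)\le^l_D\Phi(y)$ implies $\xi(x,y,0)\le0$, and $\Phi(x)\ll^l_D\Phi(y)$ implies $\xi(x,y,0)<0$. Lemma 2.2(ii) gives the remaining implications.

(ii) Let $R$ bound the norms of the points of $\Phi(K)$. Then $f_\lambda(x)$ is $R$-Lipschitz in $\lambda$ and convex in $x$. Put $a=(1,0)$. Since $a\in\operatorname{int}C$,
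$$c:=\min_{\lambda\in\Lambda}\big(f_\lambda(0)-f_\lambda(-a)\big)>0 .$$
By convexity, $f_\lambda(\tau a)\ge f_\lambda(0)+c\tau$ for $0\le\tau\le1$.

For a unit vector $v\in\mathbb R^{n-1}$, the point $y_v=(1,v)$ is not in $\operatorname{int}C$. So some $\lambda_v\in\Lambda$ satisfies $f_{\lambda_v}(y_v)\le f_{\lambda_v}(0)$.

Let $v\ne w$ be unit vectors, $\tau=|v-w|^2/8$ and $\bar y=(y_v+y_w)/2$. Then $|(v+w)/2|^2=1-2\tau<(1-\tau)^2$, so $\bar y-\tau a\in\operatorname{int}C$. Therefore
$$c\tau\le f_{\lambda_v}(\bar y)-f_{\lambda_v}(0)\le\tfrac12\big(f_{\lambda_v}(y_w)-f_{\lambda_v}(0)\big)\le R|\lambda_v-\lambda_w| .$$
The unit sphere of $\mathbb R^{n-1}$ has $\eta$-separated subsets with at least a constant times $\eta^{-(n-2)}$ points. Their images in $\Lambda$ are $c\eta^2/(8R)$-separated, and so have $O(\eta^{-2(m-1)})$ points. Letting $\eta\to0$ gives $n-2\le2(m-1)$. □

We do not know the exact worst-case number of criteria between $n/2$ and $2n+2$.

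Our last example shows that the reduction can preserve strict convexity but not strong convexity.

**Example 5.2.** Let
$$K=\Big\{x\in\ell^2:\sum_ix_i^2\log^2(i+1)\le1\Big\},$$
which is compact and convex. Let $Y=\mathcal C(K)$, ordered by its cone $C$ of nonnegative functions. A probability measure $\nu$ with full support on $K$ provides the base $\{h\in C:\int h\,d\nu=1\}$. Put $F(x)=\{\|x-\cdot\|^2\}$. Then $F$ is strictly convex, every point of $K$ is a minimal solution, and
$$\tfrac12F(x)+\tfrac12F(y)=F\big(\tfrac{x+y}2\big)+\tfrac14\|x-y\|^2 .$$
By Theorem 4.2(i), the infinite-dimensional set $K$ is also the minimal solution set of a strictly convex problem with two criteria.

Suppose now that $\Phi$ is $D$-convex and Hausdorff continuous, with nonempty compact values in some $\mathbb R^m$, and that $W_l(\Phi,D)=K$. Suppose also that, for some $c>0$,
$$\tfrac12\Phi(x)+\tfrac12\Phi(y)\subseteq\Phi\big(\tfrac{x+y}2\big)+c\|x-y\|^2\mathbf 1+D\qquad(x,y\in K).$$
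Since $y$ is weak minimal, some $\lambda$ satisfies $f_\lambda(\frac{x+y}2)\ge f_\lambda(y)$. For this $\lambda$,
$$f_\lambda(x)-f_\lambda(y)\ge2c\|x-y\|^2 .$$
The functions $\lambda\mapsto f_\lambda(x)$ are uniformly bounded and uniformly Lipschitz. Rounding their values on a grid of mesh comparable to $\eta^2$ shows that an $\eta$-separated subset of $K$ has at most $\exp(O(\eta^{-2m}))$ points.

However, $K$ contains a $d$-dimensional ball of radius $1/\log(d+1)$. It therefore contains $2^d$ points that are $1/(2\log(d+1))$-separated. For large $d$ this is a contradiction, so no such $\Phi$ exists for any $m$.
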